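# Learning with Unknown Distribution Drift Reduces to I.I.D. Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that any algorithm for learning from i.i.d. data can be converted into an algorithm for learning with an unknown distribution drift. The conversion applies to every bounded loss and to proper and improper learners. It calls the learner $O(\log^2 T)$ times and knows neither the drift nor the learner's rate. For the best window length $r$, its error is the learner's i.i.d. error on $\Omega(r)$ samples, plus a constant times the total variation drift in the window, plus a validation term that does not depend on the complexity of the problem. Uniform convergence and the computation of discrepancies are not needed.

The main tool is a way of shuffling and repeating observations that makes a drifting sample look i.i.d. For a fixed window, it shows that the minimax excess risk of every learning problem grows by only $O(\eta)$ under drift $\eta$, up to an exponentially small term. For arbitrary statistical tasks, it turns $n$ drifting observations into $\Omega(n/\log n)$ nearly i.i.d. observations from a distribution close to the target. We prove that this number is optimal for resampling.

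## 1 Introduction

Most guarantees in statistical learning are proved for independent samples from one fixed distribution. Data collected over time rarely comes from one distribution. In the drift model, the observations remain independent, each has its own distribution, and the learner is evaluated on the most recent one.

The classical results concern binary classification (Bartlett, 1992; Helmbold and Long, 1994; Barve and Long, 1997; Long, 1999). If consecutive distributions are within total variation $\Delta$, the optimal excess risk for VC dimension $\nu$ is of order $(\nu\Delta)^{1/3}$. It is attained by training on a window of $r$ recent points, where $r$ balances a statistical error $\sqrt{\nu/r}$ against a drift error $r\Delta$. Mohri and Muñoz Medina (2012) extended the analysis through Rademacher complexity. Mazzetto and Upfal (2023) showed how to choose the window without knowing the drift. Their algorithm needs uniform convergence at a known, distribution-independent rate, and an oracle for empirical discrepancies. They identify the cost of the oracle as a limitation and ask for distribution-dependent guarantees.

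These works redo the statistical analysis of a particular method for non-identically distributed data. This leaves a basic question: *does every i.i.d. guarantee survive drift, at an additive cost proportional to the drift?* The question matters for problems that are learnable without uniform convergence, and for algorithms that come with an i.i.d. guarantee and nothing else.

The two generic arguments that we know lose polynomial factors. Take a learner with i.i.d. excess risk $\varepsilon(n)$, and a window of $r$ distributions within $\eta$ of the target.

- Coupling the whole window with an i.i.d. sample gives $\varepsilon(r)+r\eta$.
- Drawing $n$ points from the window with replacement, as in the reduction from transductive to PAC learning (Asilis et al., 2024), gives $\varepsilon(n)+n/r+O(\eta)$.

For $\varepsilon(n)=\sqrt{\nu/n}$, these yield $(\nu^2\Delta)^{1/5}$ and $(\nu\Delta)^{1/4}$.

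We answer the question affirmatively. We obtain $\varepsilon(r)+O(\eta)$, up to an exponentially small term, with one call to an arbitrary learner. We then remove the need to know $r$, $\eta$ or $\varepsilon$. Finally, we extend the reduction to distribution-dependent guarantees and to tasks, such as estimation and testing, that have no loss function to validate on.

## 2 Preliminary

Let $Z_1,\dots,Z_T$ be independent random variables on a standard Borel space $\mathcal Z$, with $Z_t\sim P_t$. We identify a decision with its loss, a measurable function $f:\mathcal Z\to[0,1]$, and write $P(f)=\int f\,dP$.

A learning problem consists of a set $\mathcal D$ of allowed decisions and a benchmark class $\mathcal F\subseteq\mathcal D$. We put $\mathrm{opt}(P)=\inf_{f\in\mathcal F}P(f)$. A learner $A$ is a possibly randomized map from finite samples to $\mathcal D$. We assume that $A(S)(z)$ is jointly measurable in $S$, $z$ and the random seed. The goal is to find $\hat f\in\mathcal D$ with small $P_T(\hat f)$.

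Throughout, $\delta\in(0,1)$ is the allowed failure probability and $\delta_0=\delta^2/36$.

### 2.1 Statistical Error

We describe the learner only by its behavior on i.i.d. data. The first description is distribution-free.

**Assumption 1 (I.i.d. guarantee).** There is a function $\Phi(n,u)\ge0$, non-increasing in $n$ and non-decreasing in $u$, such that for every distribution $Q$ and $S\sim Q^n$, with probability at least $1-\delta_0$,
$$Q(A(S))\le \Phi(n,\mathrm{opt}(Q)).$$

Agnostic PAC learning is the case $\Phi(n,u)=u+\varepsilon(n)$. The assumption also covers approximation algorithms, with $\Phi(n,u)=\kappa u+\varepsilon(n)$, and bounds that improve when $u$ is small.

The second description is local and requires no assumption. Let $\Psi(m,\gamma)$ be the least $v\ge 0$ such that
$$\Pr_{S\sim Q^{n}}\big(Q(A(S))>v\big)\le\delta_0\quad\text{for all } n\ge m \text{ and all } Q \text{ with } \mathrm{TV}(Q,P_T)\le\gamma .$$
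This is the risk of $A$ on i.i.d. data from distributions near the current one. Our algorithm knows neither $\Phi$ nor $\Psi$.

### 2.2 Quantifying the Drift Error

With $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$, define
$$\Delta_r=\max_{t<r}\mathrm{TV}(P_T,P_{T-t}),\qquad V_r=\sum_{t=1}^{r-1}\mathrm{TV}(P_{T-t},P_{T-t+1}).$$
We have $\Delta_r\le V_r$, and $V_r\le r\Delta$ if each step has drift at most $\Delta$. Following Mazzetto and Upfal (2023), we state our bounds in terms of the maximum $\Delta_r$. When the distributions fluctuate around the target, it can be smaller than $V_r$ by a factor of order $r$.

## 3 Main Result

Let $\lambda_r=\ln(\ln(r+15)/\delta)$.

**Theorem 1.** *There is a universal constant $C$ with the following property. Given $\delta$, the samples, and black-box access to $A$, Algorithm 1 makes $O(\log^2T)$ calls to $A$ and outputs $\hat f\in\mathcal D$. For any $r\le T$, with probability at least $1-\delta$,*
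$$P_T(\hat f)\le B_r+C\left(\rho_r+\sqrt{\frac{B_r\lambda_r}{r}}\right)\tag{1}$$
*in each of the following cases.*

*(a) Assumption 1 holds, $\rho_r=\Delta_r+\lambda_r/r$, and $B_r=\Phi(\lceil r/8\rceil,\ \mathrm{opt}(P_T)+C\rho_r)$.*

*(b) $A$ is arbitrary, $\rho_r=\Delta_r+\lambda_r\ln(3r/\delta)/r$, and $B_r=\Psi\big(r/(C\ln(3r/\delta)),\ C\rho_r\big)$.*

*(c) $A$ is arbitrary, $V_r\le1/12$, $\rho_r=\Delta_r+\lambda_r/r$, and $B_r=\Psi(r/8,\Delta_r)$.*

The algorithm depends on neither $r$ nor the case, so it attains the best of these bounds. For an agnostic learner with excess risk $\varepsilon(n)$, part (a) gives
$$P_T(\hat f)-\mathrm{opt}(P_T)\le\min_{r\le T}\left[\varepsilon(\lceil r/8\rceil)+O\left(\Delta_r+\sqrt{\lambda_r/r}\right)\right].\tag{2}$$
This has the form of the bound of Mazzetto and Upfal, with the learning curve of an arbitrary algorithm in place of a uniform convergence rate. Parts (b) and (c) preserve any advantage that $A$ has near $P_T$, whether or not that advantage has been analyzed.

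For a known window, the reduction loses no samples. Define
$$\mathcal E(n,\eta)=\inf_A\ \sup\ \big[\mathbb E\,P(A(Z_1,\dots,Z_n))-\mathrm{opt}(P)\big],$$
where the supremum is over all $P,P_1,\dots,P_n$ with $\mathrm{TV}(P_t,P)\le\eta$ for every $t$. Thus $\mathcal E(n,0)$ is the i.i.d. minimax excess risk.

**Theorem 2.** *For every learning problem, every $n$, and $0<\eta\le1/16$,*
$$\mathcal E(n,0)\le\mathcal E(n,\eta)\le\mathcal E(n,0)+14\eta+3e^{-n/6}.$$

The result behind Theorem 1(b) does not refer to a loss. A *resampler* chooses a random sequence of positions, possibly with repetitions and independently of the data, and outputs the observations in those positions.

**Theorem 3.** *Let $0<\eta\le1/16$, let $k\ge1$ be an integer, and let $m=\lfloor n/(280k)\rfloor\ge1$. There is a resampler $\mathsf R_2$ from $n$ points to $m$ points with the following property. Let $Z=(Z_1,\dots,Z_n)$ have independent entries with $\mathrm{TV}(P_t,P)\le\eta$ for all $t$. Then there is a random distribution $Q$, with $\mathrm{TV}(Q,P)\le6\eta$ surely, such that if $S^*\sim Q^m$ given $Q$, every measurable $u:\mathcal Z^m\to[0,1]$ satisfies*
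$$\mathbb E\,u(\mathsf R_2(Z))\le v+9\eta\sqrt v,\qquad v=\mathbb E\,u(S^*)+n2^{-k}+5e^{-\eta m}.$$
*In particular, the laws of $\mathsf R_2(Z)$ and $S^*$ are within total variation $9\eta+n2^{-k}+5e^{-\eta m}$.*

The last bound concerns the joint law of the whole output, and its leading term does not grow with $n$. Theorem 8 shows that $m$ of order $n/\log n$ is optimal.

## 4 Algorithm

We first explain how to make one window look i.i.d., and then how to choose among windows. Until the selection step, $Z=(Z_1,\dots,Z_n)$ denotes a single window, with $Z_t\sim P_t$ independent.

The natural first attempt is to shuffle the window, but this does not suffice. Let $P$ be non-atomic, fix distinct points $z_1,\dots,z_n$, and let $P_t=(1-\eta)P+\eta\delta_{z_t}$. With high probability the sample has at least $\eta n/2$ entries among these points, and none is repeated. On the other hand, $s$ i.i.d. draws from any distribution on $n$ points are distinct with probability at most $e^{-s(s-1)/(2n)}$. When $\eta^2n\to\infty$, the event is therefore negligible under every i.i.d. law. A learner can fail on it and keep essentially the same i.i.d. guarantee.

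We show that missing repetitions are the only obstruction. Given a distribution $G$ and a list $b$ of $n$ points, define the *urn sequence* $W_1,W_2,\dots$ as follows. Shuffle the list, and flag each index independently with probability $\eta$. At a flagged index, take the next unused entry of the list, or a fixed point if the list is exhausted. At any other index, take a fresh draw from $G$.

Let $\mathsf R_0$ be the uniform shuffle. The proofs of the following propositions, and of Theorems 2 and 3, are in Appendix A.

**Proposition 4.** *The following hold for all measurable $u:\mathcal Z^n\to[0,1]$.*

*(i) If $\sum_{t<n}\mathrm{TV}(P_t,P_{t+1})\le V\le1/12$, and $S^*$ is an i.i.d. sample of size $n$ from $\frac1n\sum_tP_t$, then*
$$\mathbb E\,u(\mathsf R_0(Z))\le\mathbb E\,u(S^*)+8V\sqrt{\mathbb E\,u(S^*)}.$$

*(ii) If $\mathrm{TV}(P_t,P)\le\eta\le1/16$ for all $t$, then there are a distribution $G$ with $(1-\eta)G\le P$ and a random list $b$, neither depending on $u$, such that $W=(W_1,\dots,W_n)$ satisfies*
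$$\mathbb E\,u(\mathsf R_0(Z))\le\mathbb E\,u(W)+9\eta\sqrt{\mathbb E\,u(W)}+e^{-n/4}.$$

The first $n$ terms of the urn sequence use only about $\eta n$ entries of the list. The sequence can therefore be continued for about $n/\eta$ terms. In other words, the window behaves like a sample without replacement from a virtual population of that size. We cannot see the rest of the population, but we can still simulate sampling from it with replacement.

**Resampler $\mathsf R_1$.** Shuffle the window and let $M=\lfloor n/(2\eta)\rfloor$. Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,M\}$. If $I_j$ equals the $d$-th distinct value to appear, the $j$-th output is the $d$-th point of the shuffled window.

The learner sees only an $O(\eta)$ fraction of the population, so memorizing its sample gains it only $O(\eta)$.

**Proposition 5.** *Let Assumption 1 hold. Suppose that $\mathrm{TV}(P_t,P)\le\eta\le1/16$ for all $t$, and that $n\eta\ge2\ln(1/\delta_0)$. With probability at least $1-\delta/2$,*
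$$P\big(A(\mathsf R_1(Z))\big)\le\Phi(n,\mathrm{opt}(P)+3\eta)+5\eta .$$

The virtual population is discrete, so it can be far from $P$ in total variation. For Theorem 3 we need a pattern of repetitions that has two explanations. On the unflagged points, it must look like sampling from $G$ plus a small mass of atoms. On the flagged points, it must look like sampling from at most $n$ atoms. Polynomial extrapolation provides such a pattern. Set
$$a=\frac1{56k},\qquad x_0=\frac{\eta}{28k},\qquad x_l=\frac{l^2}{4k}\ \ (1\le l\le k),\qquad c_l=\prod_{l'\ne l}\frac{x_{l'}}{x_{l'}-x_l}\ \ (0\le l\le k),\tag{3}$$
and let $c_l^+$ and $c_l^-$ be the positive and negative parts of $c_l$.

**Resampler $\mathsf R_2$.** Shuffle the window and keep its first $N\sim\mathrm{Poi}(n/2)$ points. Treat each kept point independently:

- with probability $a$, make one copy of it;
- for each $l$, with probability $ac_l^-/x_l$, give it *type $l$* and make $\mathrm{Poi}(x_l)$ copies;
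- otherwise make no copy.

Output $m$ of the copies, drawn uniformly without replacement. If $N>n$ or there are fewer than $m$ copies, output the first point $m$ times.

We now turn to the choice of the window. The *age* of $Z_t$ is $T-t$. For each level $i\ge4$ with $4\cdot2^i\le T$, let $n_i=2^i$.

- The training set $S_i$ consists of the $n_i$ most recent points of even age.
- The validation set of level $i$ consists of the points of age $2q-1$ with $n_i\le q<2n_i$.

Both lie among the last $4n_i$ observations. The validation sets are disjoint from each other and from all training sets. Let $\ell_i(f)$ be the square root of the average of $f$ on the validation set of level $i$, and let $s_i=\sqrt{\ln(8i^3/\delta)/n_i}$.

For each guess $\eta_j=2^{-j}$ of the drift and each resampler $\mathsf R_p$, the algorithm keeps an incumbent $g_{j,p}$. It replaces the incumbent only when the improvement is too large to be explained by noise and a drift of $\eta_j$. This prevents drift errors from accumulating over the levels.

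> **Algorithm 1: Black-Box Adaptive Learning under Drift**
>
> Initialize $\hat f$ and all $g_{j,p}$ to a fixed $f_0\in\mathcal D$. For each level $i$, from the largest down to $4$:
>
> 1. For $4\le j\le i$ and $p\in\{0,1,2\}$, let $f_{i,j,p}=A(\mathsf R_p(S_i))$. The resampler uses $n=n_i$, $\eta=\eta_j$ and $k=\lceil\log_2(n_i/\delta_0)\rceil$. If $p=2$ and $m=0$, use $f_0$ instead.
> 2. For the same $j$ and $p$, set $g_{j,p}\leftarrow f_{i,j,p}$ if
> $$(\ell_i(f_{i,j,p})+s_i)^2+2\eta_j<(\ell_i(g_{j,p})-s_i)_+^2 .$$
> 3. Let $g$ minimize $\ell_i$ among the $g_{j,p}$ with $j\le i$. Set $\hat f\leftarrow g$ if $\ell_i(g)+3s_i\le\ell_i(\hat f)$.
>
> Return $\hat f$.

Call a pair $(i,j)$ with $4\le j\le i$ *valid* if $|P_t(f)-P_T(f)|\le\eta_j$ for all $f\in\mathcal D$ and all $t>T-4n_i$.

**Proposition 6.** *With probability at least $1-\delta/2$, for every valid $(i,j)$ and every $p$,*
$$P_T(\hat f)\le P_T(f_{i,j,p})+O\Big(\eta_j+s_i\sqrt{P_T(f_{i,j,p})}+s_i^2\Big).$$

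**Proof of Theorem 1.** Losses are at most $1$. By taking $C$ large, we may therefore assume that $\rho_r$ is below any fixed positive constant. In particular there is a level $i$ with $4n_i\le r<8n_i$, and in case (b) this level has $m\ge1$. Note that $s_i^2=O(\lambda_r/r)$ and $\ln(1/\delta_0)=O(\lambda_r)$. In case (b), $m=\Omega(r/\ln(3r/\delta))$.

Let $\eta$ be the smallest power of two that is at least
$$\max\{\Delta_r,\ 2\ln(1/\delta_0)/n_i\}\ \text{ in cases (a) and (c)},\qquad\max\{\Delta_r,\ \ln(1/\delta_0)/m\}\ \text{ in case (b)}.$$
Then $1/n_i\le\eta=O(\rho_r)$, so we may assume $\eta\le1/16$. Hence $\eta=\eta_j$ for a valid pair $(i,j)$. We claim that for a suitable $p$,
$$\Pr\big(P_T(f_{i,j,p})>B_r+6\eta\big)\le\delta/2.\tag{4}$$

In case (a), this is Proposition 5 with $p=1$ and $P=P_T$. For the other cases, let $u(S)$ be the probability, over the seed of $A$, that $P_T(A(S))>B_r+6\eta$.

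In case (b), take $p=2$. By the definition of $\Psi$, the mean of $u$ under $Q^m$ is at most $\delta_0$ whenever $\mathrm{TV}(Q,P_T)\le6\eta$. Theorem 3 applies with $v\le7\delta_0$, and $7\delta_0+\frac9{16}\sqrt{7\delta_0}\le\delta/2$.

In case (c), take $p=0$. The distributions of $S_i$ have path length at most $V_r$, and their average is within $\Delta_r$ of $P_T$. Proposition 4(i) bounds the probability in (4) by $\delta_0+\frac23\sqrt{\delta_0}\le\delta/2$.

Combining (4) with Proposition 6, and using $s_i\sqrt\eta\le\eta+s_i^2$, gives (1). ∎

## 5 Classification with Distribution Drift

We illustrate Theorem 1 when each step has drift at most $\Delta$, $\delta$ is fixed, and $T$ is at least the window length used.

**Binary classification.** Any learner with $\varepsilon(n)=O(\sqrt{\nu/n})$ can be used in (2). The choice $r\asymp(\nu/\Delta^2)^{1/3}$ gives excess risk $O((\nu\Delta)^{1/3})$, up to the iterated logarithm. This matches the lower bound of Barve and Long (1997).

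**Approximate learners.** Suppose that $\Phi(n,u)=\kappa u+d/n$ with $\kappa\ge1$. Then (1) gives
$$P_T(\hat f)=O\Big(\kappa\,\mathrm{opt}(P_T)+\min_{r\le T}\Big[\kappa r\Delta+\frac{d+\kappa\lambda_r}{r}\Big]\Big).$$
When $\mathrm{opt}(P_T)=0$, the dependence on the drift is $\sqrt\Delta$ up to the iterated logarithm, so adaptation preserves the fast rate. If $A$ and its outputs run in polynomial time, so does Algorithm 1.

**Multiclass classification.** With arbitrarily many labels, learnable classes need not satisfy uniform convergence. A class with Natarajan dimension $d_N$ and DS dimension $d_{DS}$ has an i.i.d. learner with $\varepsilon(n)=\tilde O(\sqrt{d_N/n}+d_{DS}/n)$ (Cohen et al., 2025; Pabbaraju, 2026). Taking $r\asymp(d_N/\Delta^2)^{1/3}+(d_{DS}/\Delta)^{1/2}$ in (2) gives excess risk
$$\tilde O\big((d_N\Delta)^{1/3}+(d_{DS}\Delta)^{1/2}\big)$$
without knowledge of $\Delta$.

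For empirical risk minimization, with any bounded loss, the same algorithm also handles the smaller drift measure used by Mazzetto and Upfal,
$$\Delta^{\mathcal F}_r=\max_{t<r}\sup_{f\in\mathcal F}|P_T(f)-P_{T-t}(f)|.$$
Let $\mathfrak R_i=\mathbb E\sup_{f\in\mathcal F}\big|\frac1{n_i}\sum_{Z_t\in S_i}\sigma_tf(Z_t)\big|$, where the $\sigma_t$ are independent uniform signs. The next result answers their question on distribution-dependent bounds for the excess risk, and computes no discrepancy.

**Corollary 7.** *Let $\mathcal D=\mathcal F$ and let $A$ be an empirical risk minimizer. With probability at least $1-\delta$,*
$$P_T(\hat f)-\mathrm{opt}(P_T)\le\min_i\Big[4\mathfrak R_i+O\Big(\Delta^{\mathcal F}_{4n_i}+\sqrt{\lambda_{n_i}/n_i}\Big)\Big].$$

*Proof.* Fix the minimizing level $i$. Let $\eta_j$ be the smallest power of two that is at least $\max\{\Delta^{\mathcal F}_{4n_i},1/n_i\}$. If $\eta_j>1/16$ the bound is trivial. Otherwise $(i,j)$ is valid, and $f_{i,j,0}$ minimizes the empirical risk on $S_i$. By symmetrization and McDiarmid's inequality, with probability at least $1-\delta/2$ its excess risk under $P_T$ is at most $4\mathfrak R_i+\sqrt{2\ln(2/\delta)/n_i}+2\eta_j$. Proposition 6 completes the proof. ∎

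## 6 Estimation and Testing with Distribution Drift

Theorem 3 applies to any task whose correct answers are determined by the target $P$. Suppose that an algorithm fails with probability at most $\delta_0$ on $m$ i.i.d. samples from any $Q$ with $\mathrm{TV}(Q,P)\le6\eta$, and that $\eta m\ge\ln(1/\delta_0)$. Take $u$ to be its failure probability on a given input. As in the proof of Theorem 1(b), the algorithm composed with $\mathsf R_2$ fails with probability at most $\delta/2$ on $n=O(m\log(m/\delta))$ observations with drift $\eta$.

Conversely, an i.i.d. sample from a distribution within $\eta$ of $P$ is one particular drifting window. Tolerating drift within a window is thus equivalent to tolerating a misspecified i.i.d. model, up to a constant in $\eta$ and a logarithm in the sample size. The logarithm cannot be removed by a better resampler.

**Theorem 8.** *There are constants $\gamma_0,C>0$ such that the following holds for $0<\eta\le\gamma\le\gamma_0$ and all $n$ large enough in terms of $\eta$. Consider a resampler from $n$ to $m$ points of $[0,1]$. Suppose that whenever $\mathrm{TV}(P_t,P)\le\eta$ for all $t$, its output is within total variation $1/10$ of a mixture of laws $Q^m$ with $\mathrm{TV}(Q,P)\le\gamma$. Then*
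$$m\le C\,\frac\gamma\eta\cdot\frac n{\ln n}.$$

For fixed small $\eta$ and $\gamma=6\eta$, Theorems 3 and 8 show that the largest possible $m$ is $\Theta(n/\log n)$.

## 7 Related Work

Adaptation to unknown drift was studied by Hanneke, Kanade and Yang (2015) for realizable classification, by Huang and Wang (2025) for empirical risk minimization, and by Mazzetto (2024) for discrete distributions with data-dependent bounds. Han, Huang and Wang (2024) select among arbitrary given models under drift. Their work is the closest to our selection step, which also builds on the method of Lepski (1991). Selection alone does not show that any candidate trained on drifting data is good. Hanneke and Yang (2019) and Brock and Nagler (2026) analyze empirical risk minimization for dependent drifting data.

Leave-one-out guarantees transfer to drifting data by symmetry, an idea used by Long (1999). The known generic conversion of an agnostic PAC learner into a leave-one-out learner loses a factor $1/\varepsilon$ in sample size (Asilis et al., 2024; Dughmi, Kalayci and York, 2025). Dewasurendra (2026) avoids this loss for multiclass classification by a direct construction, which offers another route to that application.

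Our shuffling lemma extends results of Roos (2010) and Han and Niles-Weed (2024), who compare a permuted product law with the i.i.d. law of the average. The orthogonal expansion, the complex Gaussian representation and the symmetric polynomial estimate in its proof come from this line of work. Proposition 4(i) is essentially an application of their bounds. What we add to the lemma is the random erasure of indices, which leads to the urn sequence. Sampling from an empirical population is the idea behind the finite de Finetti theorem of Diaconis and Freedman (1980). Moment matching for Poisson mixtures and Chebyshev estimators, used in Theorems 3 and 8, come from support size estimation (Valiant and Valiant, 2011; Wu and Yang, 2019).

Blanc and Valiant (2025) reduce adaptive corruption to oblivious corruption by subsampling. Their adversary is stronger than ours, and their overhead is polynomial in the sample size and in the logarithm of the domain size. Garg, Pabbaraju, Shiragur and Valiant (2023) show that when the $P_t$ are unrestricted, testing their average from one sample each can be polynomially harder than in the i.i.d. case.

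## 8 Conclusion, Limitations and Future Directions

An i.i.d. guarantee is enough for learning under unknown drift. The reduction is efficient, applies to every bounded loss, and adds an error linear in the drift.

Apart from Corollary 7, our results measure drift in total variation, which can be larger than the discrepancy. They concern the risk of the returned decision, whereas Mazzetto and Upfal also estimate all risks in the class uniformly. We rely on independence, and we have not optimized constants. Theorem 8 applies only to resamplers. We do not know whether some specific task loses a logarithmic factor in sample size under drift when all procedures are allowed.

## A Deferred Proofs

### A.1 Shuffling

**Lemma 9.** *Let $0\le\eta\le c\le1/12$. Let $G_1,\dots,G_n$ be distributions, all bounded above by one measure of total mass at most $1+c$, and let $G$ be their average. Let $J$ contain each index independently with probability $1-\eta$. Let $\mathbb M_J$ be the law of independent draws from $(G_t)_{t\in J}$, listed in uniformly random order. Then*
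$$\mathbb E\Big[\chi^2\big(\mathbb M_J\,\|\,G^{|J|}\big)\,\mathbf 1\{|J|\ge n/2\}\Big]\le64c^2 .$$

*Proof.* Let $\varphi_t=dG_t/dG-1$ and $K_{st}=\int\varphi_s\varphi_t\,dG$. The $\varphi_t$ are bounded, have mean zero under $G$, and sum to zero. Since the average of the $1+\varphi_t$ is $1$,
$$\frac1n\sum_tK_{tt}=\int\frac1n\sum_t(1+\varphi_t)^2\,dG-1\le\int\max_t(1+\varphi_t)\,dG-1\le c.\tag{5}$$

Fix $J$. Let $\psi_d$ be the average of $\varphi_{t_1}\otimes\dots\otimes\varphi_{t_d}$ over ordered tuples of distinct elements of $J$. The density of $\mathbb M_J$ at $y$ is the average of $\prod_i(1+\varphi_{\pi(i)}(y_i))$ over orderings $\pi$ of $J$. Expanding the product gives $\sum_I\psi_{|I|}(y_I)$, where $I$ ranges over sets of coordinates. These terms are orthogonal, so
$$\chi^2\big(\mathbb M_J\,\|\,G^{|J|}\big)=\sum_{d=1}^{|J|}\binom{|J|}d\|\psi_d\|^2 .$$

Let $(\xi_t)_{t\le n}$ be a circularly symmetric complex Gaussian vector with $\mathbb E\,\xi_s\bar\xi_t=K_{st}$, independent of $J$. Then $\sum_t\xi_t=0$ almost surely. Let $e_d$ be the $d$-th elementary symmetric polynomial of $(\xi_t)_{t\in J}$. Wick's formula states that
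$$\mathbb E\prod_{i\le d}\xi_{s_i}\bar\xi_{t_i}=\sum_\sigma\prod_{i\le d}K_{s_i,t_{\sigma(i)}},$$
where the sum is over permutations. Averaging over both tuples gives $\mathbb E_\xi|e_d|^2=\binom{|J|}d^2d!\,\|\psi_d\|^2$. For $|J|\ge n/2$ and $d\le|J|$ we have $\binom{|J|}d\ge(n/(2d))^d$. The expectation in the lemma is therefore at most
$$\sum_{d=1}^n\Big(\frac{2d}n\Big)^d\,\frac{\mathbb E_{J,\xi}|e_d|^2}{d!}.\tag{6}$$

Fix $\xi$ and let $\Gamma=\sum_{t\le n}|\xi_t|^2$. For complex $z$,
$$\mathbb E_J\Big|\prod_{t\in J}(1+z\xi_t)\Big|^2=\prod_{t\le n}\Big(1+(1-\eta)\big(2\,\mathrm{Re}(z\xi_t)+|z\xi_t|^2\big)\Big)\le e^{|z|^2\Gamma},$$
because each factor is non-negative and the linear terms sum to zero. Parseval's identity on the circle $|z|^2=d/\Gamma$ gives $\mathbb E_J|e_d|^2\le(e\Gamma/d)^d$. This also holds when $\Gamma=0$. For $d=1$ we have directly $\mathbb E_J|e_1|^2=\eta(1-\eta)\Gamma$.

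Since $\mathbb E|\xi_t|^{2d}=d!\,K_{tt}^d$, Minkowski's inequality and (5) give $\mathbb E\,\Gamma^d\le d!\,(nc)^d$. Hence (6) is at most
$$2\eta c+\sum_{d\ge2}(2ec)^d\le64c^2.\qquad∎$$

**Proof of Proposition 4.** For laws $\mathbb M,\mathbb M'$ and $0\le u\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb M(u)\le\mathbb M'(u)+\sqrt{\chi^2(\mathbb M\|\mathbb M')\,\mathbb M'(u)}.\tag{7}$$

(i) Every $P_t$ is bounded by $P_1+\sum_{s<n}(P_{s+1}-P_s)_+$, which has mass at most $1+V$. Apply Lemma 9 with $G_t=P_t$, $\eta=0$ and $c=V$, and then (7).

(ii) Let $G_t$ be the normalization of $P_t\wedge P$, a measure of mass at least $1-\eta$. Then $(1-\eta)G_t\le P$, and $P_t=(1-\eta)G_t+\eta H_t$ for some distribution $H_t$. The average $G$ also satisfies $(1-\eta)G\le P$. Lemma 9 applies with $c=\eta/(1-\eta)$, and $8c\le9\eta$.

Generate the window as follows. Draw $J$ as in the lemma, and independently draw $b_t\sim H_t$ for every $t$. Let $Z_t$ be an independent draw from $G_t$ if $t\in J$, and let $Z_t=b_t$ otherwise.

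A uniform shuffle first places the indices outside $J$ in uniformly random distinct positions. It then fills the other positions with $J$ in uniformly random order. Given $J$, $b$ and the first placement, the entries in the other positions have law $\mathbb M_J$.

Replacing $\mathbb M_J$ by $G^{|J|}$ produces exactly the law of $W$. Indeed, the positions holding indices outside $J$ are flagged independently with probability $\eta$. Given these positions, their entries are drawn from $b$ without replacement.

When $|J|\ge n/2$, apply (7) conditionally. Averaging, and using Cauchy–Schwarz with Lemma 9, gives
$$\mathbb E\,u(\mathsf R_0(Z))\le\mathbb E\,u(W)+8c\sqrt{\mathbb E\,u(W)}+\Pr(|J|<n/2).$$
The last term is at most $e^{-n/4}$ by Hoeffding's inequality. ∎

### A.2 The Virtual Population

**Proof of Proposition 5.** First run $\mathsf R_1$ with $(W_1,\dots,W_n)$ from Proposition 4(ii) in place of the shuffled window. Let $S$ be its output and let $f=A(S)$. Let $Q$ be the empirical distribution of $W_1,\dots,W_M$. Note that $n/M\le3\eta$.

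Let $O$ be the event that more than $n$ of the first $M$ indices are flagged. Since $M\eta\le n/2$, a Chernoff bound gives $\Pr(O)\le e^{-n/6}$. Conditionally on $O^c$, the vector $(W_1,\dots,W_M)$ is exchangeable.

Given $I_1,\dots,I_n$, choose a permutation of $\{1,\dots,M\}$ that sends $d$ to the $d$-th distinct value among them. Permuting the population does not change $Q$. Conditionally on $O^c$, the pair $(Q,S)$ therefore has the law of $(Q,(W_{I_1},\dots,W_{I_n}))$. Thus
$$S\sim Q^n\quad\text{given }Q\text{ and }O^c.\tag{8}$$

Let $F_j$ be the flag of index $j$. Write $W_j=X_j$ when $F_j=0$, where the $X_j$ are i.i.d. from $G$. For any fixed $f^*\in\mathcal F$,
$$Q(f)\ge\frac1M\sum_{j=n+1}^M(1-F_j)f(X_j),\qquad \mathrm{opt}(Q)\le\frac1M\sum_{j=1}^M\big(F_j+(1-F_j)f^*(X_j)\big).\tag{9}$$

The function $f$ is independent of $(F_j,X_j)_{j>n}$, and $P-(1-\eta)G$ is a non-negative measure of mass $\eta$. Given $f$, the first right-hand side in (9) therefore has mean at least $P(f)-\eta-n/M\ge P(f)-4\eta$. The second has mean at most $P(f^*)+\eta$. By Hoeffding's inequality, each deviates by $\eta$ in the unfavorable direction with probability at most
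$$e^{-2M\eta^2}\le e^{-2n\eta/3}\le\delta_0.$$

Choose $f^*$ with $P(f^*)\le\mathrm{opt}(P)+\eta$. By (8) and Assumption 1, except with probability $3\delta_0+e^{-n/6}\le4\delta_0$,
$$P(f)\le Q(f)+5\eta\le\Phi(n,\mathrm{opt}(P)+3\eta)+5\eta .$$

Finally, apply Proposition 4(ii). Take $u$ to be the probability that $P(f)$ exceeds the last bound, as a function of the shuffled window. On the real data this probability is at most $4\delta_0+\frac9{16}\sqrt{4\delta_0}+\delta_0\le\delta/2$. ∎

**Proof of Theorem 2.** The first inequality holds because i.i.d. samples are a special case. For the second, let $A$ have worst-case expected excess risk $\varepsilon\in[-1,1]$ on $n$ i.i.d. samples, and keep the notation above. By (8),
$$\mathbb E[Q(f)-\mathrm{opt}(Q)]\le\varepsilon\Pr(O^c)+\Pr(O)\le\varepsilon+2e^{-n/6}.$$
Taking expectations in (9) gives $\mathbb E\,P(f)\le\mathbb E\,Q(f)+4\eta$ and $\mathbb E\,\mathrm{opt}(Q)\le\mathrm{opt}(P)+\eta$. Apply Proposition 4(ii) with $u$ equal to the conditional mean of $P(f)$ given the shuffled window. Passing to the real data adds at most $9\eta+e^{-n/4}$. Taking the infimum over $A$ completes the proof. ∎

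### A.3 Resampling to a Nearby Distribution

We view laws on $\{0,1,2,\dots\}$ as vectors in $\ell_1$, and write $\mathbf e_0,\mathbf e_1$ for the point masses at $0$ and $1$. Let
$$q(x)=\frac{\mathrm{Poi}(x)-\mathbf e_0}{x}\quad(x>0),\qquad q(0)=\mathbf e_1-\mathbf e_0.$$

**Lemma 10.** *The numbers in (3) satisfy*
$$c_0>0,\qquad\sum_{l=0}^kc_l=1,\qquad\sum_{l=1}^k|c_l|e^{x_l}\le\eta,\qquad\Big\|q(0)-\sum_{l=0}^kc_lq(x_l)\Big\|_1\le2^{-k}.$$

*Proof.* The $c_l$ are the values at $0$ of the Lagrange basis polynomials for the nodes $x_0<\dots<x_k$. This gives the first two claims. For $l\ge1$,
$$|c_l|=\frac{x_0}{x_l-x_0}\cdot\frac{2(k!)^2}{(k-l)!\,(k+l)!}\le\frac{2x_0}{x_l}\cdot2\prod_{j=1}^l\Big(1-\frac l{k+j}\Big)\le\frac{4\eta}{7l^2}\,e^{-2x_l}.$$
Summing proves the third claim, since $\frac47\cdot\frac{\pi^2}6<1$.

Differentiating $x\mapsto\mathrm{Poi}(x)$ applies the shift operator minus the identity. Its $j$-th derivative therefore has norm at most $2^j$. Since $q(x)=\int_0^1\mathrm{Poi}'(tx)\,dt$, we get $\|q^{(k+1)}\|_1\le2^{k+2}/(k+2)$.

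Pair $q$ with any sequence bounded by $1$ and apply the Lagrange remainder formula. The interpolation error at $0$ is at most
$$\frac{2^{k+2}}{(k+2)!}\prod_{l=0}^kx_l=\frac{4x_0\,k!}{(k+1)(k+2)(2k)^k}\le2^{-k}.\qquad∎$$

**Proof of Theorem 3.** By Lemma 10, the probabilities used by $\mathsf R_2$ sum to at most $a(1+4k\eta)<1$, so the resampler is well defined. The number of copies of a kept point has law
$$w=\mathbf e_0+a\Big(q(0)+\sum_lc_l^-q(x_l)\Big).$$

Let $\mu$ put mass $\eta ac_l^+/x_l$ on each $x_l$, and the remaining mass on $0$. This is a probability law, because these masses sum to at most $\eta a(1+\eta)/x_0=(1+\eta)/2$. A Poisson variable whose rate is drawn from $\mu$ has law $\mathbf e_0+\eta a\sum_lc_l^+q(x_l)$. By Lemma 10,
$$\mathrm{TV}\Big((1-\eta)\mathbf e_0+\eta w,\ \int\mathrm{Poi}(x)\,\mu(dx)\Big)\le2^{-k}.\tag{10}$$

We run $\mathsf R_2$ on the urn sequence of Proposition 4(ii) and modify the experiment in steps, recording the cost of each step in total variation.

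*Step 1: independent inclusions.* Allow $N>n$ by using the infinite urn sequence. This costs $\Pr(N>n)\le e^{-n/6}$. The unflagged points among the first $N$ form a Poisson process with intensity $(1-\eta)(n/2)G$. Independently, the number of flagged points is $\mathrm{Poi}(\eta n/2)$.

Realize this number as the number of successes in $N'\sim\mathrm{Poi}(n/2)$ independent trials, each of probability $\eta$. Let $\beta_1,\beta_2,\dots$ be the shuffled list, padded with the fixed point. Replace the flagged points by the points $\beta_j$ for which $j\le N'$ and trial $j$ succeeds. The list is in uniformly random order, so this leaves the conditional law of their multiset unchanged when $N'\le n$. The cost is another $e^{-n/6}$.

*Step 2: Poisson multiplicities.* Now each $\beta_j$ with $j\le N'$ independently receives a number of copies with law $(1-\eta)\mathbf e_0+\eta w$. Replace this number by a $\mathrm{Poi}(\theta_j)$ variable, with independent rates $\theta_j\sim\mu$. By (10), the cost is at most $\mathbb E[N']\,2^{-k}\le n2^{-k}$.

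Condition on $N'$, the $\beta_j$, the $\theta_j$, and the unflagged points of each type $l$. By the marking and superposition properties of Poisson processes, the multiset of all copies is then a Poisson process with intensity
$$\Lambda=\Lambda_0\,G+\sum_l\ \sum_{z\text{ unflagged, of type }l}x_l\,\delta_z+\sum_{j\le N'}\theta_j\,\delta_{\beta_j},\qquad\Lambda_0=\frac{(1-\eta)na}2 .$$

Let $Q=\Lambda/\Lambda(\mathcal Z)$. Given that there are at least $m$ copies, the output has law $Q^m$. Since $m\le na/5\le\Lambda_0/2$, there are fewer than $m$ copies with probability at most $e^{-\Lambda_0/8}\le e^{-\eta m}$.

*Step 3: $Q$ is close to $P$.* The added mass $Y=\Lambda(\mathcal Z)-\Lambda_0$ is compound Poisson. It has jumps of size $x_l$ at rate $\frac{na}2\big((1-\eta)c_l^-+\eta c_l^+\big)/x_l$. Using $(e^x-1)/x\le e^x$, Lemma 10 and $c_0\le1+\eta$,
$$\ln\mathbb E\,e^Y\le\frac{na}2\Big(\sum_{l\ge1}|c_l|e^{x_l}+\eta c_0e^{x_0}\Big)\le1.1\,\eta na .$$
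Hence $\Pr(Y>2\eta na)\le e^{-0.9\eta na}\le e^{-\eta m}$. On this exceptional event, redefine $Q=P$. Otherwise,
$$\mathrm{TV}(Q,P)\le\frac Y{\Lambda_0}+\mathrm{TV}(G,P)\le\frac{4\eta}{1-\eta}+\eta\le6\eta .$$

On the urn sequence, the output is therefore within total variation $n2^{-k}+4e^{-\eta m}$ of $S^*$. Proposition 4(ii) and $e^{-n/4}\le e^{-\eta m}$ give the stated inequality. The total variation bound follows by taking $u$ to be an indicator, using $\sqrt v\le1$ if $v\le1$ and $u\le1$ otherwise. ∎

### A.4 Selection

**Proof of Proposition 6.** Let $\bar P_i$ be the average distribution of the validation set of level $i$. Hoeffding's relative entropy bound, together with the inequality $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$, gives for any fixed $f$
$$\Pr\Big(\big|\ell_i(f)-\sqrt{\bar P_i(f)}\big|>s_i\Big)\le2e^{-n_is_i^2}=\frac{\delta}{4i^3}.$$

At level $i$ the algorithm evaluates at most $6i$ functions. They are determined by the training data, the random seeds and the validation sets of higher levels, so they are independent of the current validation set. Thus, except with probability $\sum_{i\ge4}3\delta/(2i^2)\le\delta/2$, every evaluation satisfies $|\ell_i(f)-\sqrt{\bar P_i(f)}|\le s_i$. We assume this event.

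Fix a valid pair $(i^*,j)$ and an index $p$. Write
$$\eta=\eta_j,\qquad s=s_{i^*},\qquad L=P_T(f_{i^*,j,p}),\qquad\sigma=\sqrt{L+\eta}.$$
For all $i\le i^*$ and $f\in\mathcal D$, we have $|\bar P_i(f)-P_T(f)|\le\eta$.

*The incumbent becomes good and stays good.* If $g_{j,p}$ is replaced at level $i^*$, its risk becomes $L$. Otherwise the failed test implies
$$\sqrt{\bar P_{i^*}(g_{j,p})}\le2s+\sqrt{(\sigma+2s)^2+2\eta}.$$
Expanding the square and using $\eta\le\sigma^2$, we obtain in both cases
$$P_T(g_{j,p})\le B:=L+4\eta+14s\sigma+16s^2 .$$
A later replacement of $g_{j,p}$ by some $f$ at a level $i<i^*$ implies $\bar P_i(f)+2\eta<\bar P_i(g_{j,p})$. It therefore lowers the risk under $P_T$, and the bound $B$ persists.

*The output becomes good.* Let $i_0$ be the largest $i\in\{j,\dots,i^*\}$ with $s_i\sqrt B\ge2\eta$. It exists because $s_j^2\ge\eta$ and $B\ge4\eta$. Since $s_{i+1}\le s_i\le\sqrt2\,s_{i+1}$, maximality gives $s_{i_0}\le s+3\eta/\sqrt B$.

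After level $i_0$ we have $\ell_{i_0}(\hat f)\le\ell_{i_0}(g_{j,p})+3s_{i_0}$. Therefore
$$P_T(\hat f)\le B':=\eta+\big(\sqrt{B+\eta}+5s_{i_0}\big)^2 .$$
Using $B\ge4\eta$ again,
$$B'=B+O(\eta+s\sqrt B+s^2)=L+O(\eta+s\sqrt L+s^2).$$

*The output stays good.* Let $y=\sqrt{B'+\eta}$. For $i<i_0$ we have $s_iy\ge s_{i_0}\sqrt B\ge2\eta$. Suppose that $P_T(\hat f)\le B'$ and that $\hat f$ is replaced by $g$ at level $i$. Then
$$0\le\sqrt{\bar P_i(g)}\le\sqrt{\bar P_i(\hat f)}-s_i\le y-s_i,$$
and so $P_T(g)\le y(y-s_i)+\eta\le B'$. By induction, the returned function has risk at most $B'$. ∎

### A.5 Lower Bound

**Proof of Theorem 8.** We may assume $m\ge\sqrt n$. Let $L=\lfloor(\ln m)/5\rfloor$. We build a statistic that detects atoms of mass $1/(mL)$, and evaluate it on two inputs.

*The statistic.* Let $\mathsf T_j$ be the Chebyshev polynomials, and put
$$\pi(y)=\frac1L\sum_{j=1}^L\mathsf T_j\Big(1-\frac y{4L}\Big)=\sum_{l=0}^L\pi_ly^l .$$
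Define $w(l)=\pi_l(m-1)^l/\binom{m-1}l$ for $l\le L$, and $w(l)=0$ otherwise. The coefficient of $x^l$ in $\mathsf T_j(1-x)$ has magnitude at most $(2j^2)^l/(2l)!$. Hence
$$|w(l)|\le\frac{(L/2)^l\,l^l}{(2l)!}\le\frac{(L/2)^l}{l!}\le m^{0.1}.$$

Let $\omega(p)=\mathbb E\,w(\mathrm{Bin}(m-1,p))$. For $p<1$ we have $\omega(p)=(1-p)^{m-1}\pi(y)$, where $y=(m-1)p/(1-p)$, and $\omega(1)=0$. We claim that for a universal $c\in(0,1/2]$,
$$\omega(0)=1,\qquad c\min\{1,Lmp\}\le1-\omega(p)\le2.\tag{11}$$

If $y\le8L$, write $1-y/(4L)=\cos\vartheta$ with $\vartheta$ between $0$ and the number $\pi$. Then $|\pi(y)|\le1$ and $L^2\vartheta^2\ge Ly/2\ge Lmp/4$. Moreover,
$$1-\pi(y)=\frac1L\sum_{j=1}^L(1-\cos j\vartheta)=\Omega(\min\{1,L^2\vartheta^2\}).$$
For $L\vartheta\le\pi$ this follows from $1-\cos x\ge2x^2/\pi^2$. For $L\vartheta>\pi$ it follows from $\sum_j\cos j\vartheta\le\pi/(2\vartheta)\le L/2$. Since $\omega(p)$ lies between $0$ and $\pi(y)$, (11) holds in this range.

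If $y>8L$, then $|\pi(y)|\le(y/(2L))^L$ and $(1-p)^{m-1}\le(1+y/L)^{-L}$. Thus $|\omega(p)|\le2^{-L}$, which completes the proof of (11).

For a sample $(y_1,\dots,y_m)$, let $N_i$ be the number of other entries equal to $y_i$. For a set $U$, define
$$N(U)=|\{i:y_i\in U\}|,\qquad D(U)=\sum_{i:\,y_i\in U}\big(1-w(N_i)\big).$$
Under $Q^m$,
$$\mathbb E\,D(U)=m\int_U\big(1-\omega(Q\{y\})\big)\,Q(dy).$$
Changing one entry changes $D(U)$ by $O(Lm^{0.1})$. By McDiarmid's inequality, $D(U)$ and $N(U)$ are within $m^{0.7}$ of their means with probability $1-o(1)$, uniformly in $Q$.

*First input.* Let all $P_t$ equal the uniform distribution $P$. Any $Q$ within $\gamma$ of $P$ has atomic mass at most $\gamma$. By (11) and the hypothesis, with probability at least $0.9-o(1)$ the output has $D([0,1])\le3\gamma m$ and at least $(1-2\gamma)m$ unrepeated entries. The inputs are almost surely distinct, so this is a property of the chosen positions alone. Call such a choice *regular*.

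*Second input.* Let $P_t=(1-\eta)P+\eta\delta_{z_t}$, where $U=\{z_1,\dots,z_n\}$ consists of distinct points. The inputs are again distinct. Each lies in $U$ with probability $\eta$, independently of the others and of the chosen positions.

Fix a regular choice. Then $N(U)\ge\eta m/3$ with probability $1-o(1)$. To bound $D(U)$, we split the positions into two groups.

- Positions used more than $L+1$ times contribute non-negative terms to $D([0,1])$, with total at most $2\gamma m$. By Markov's inequality, they contribute at most $8\gamma\eta m$ to $D(U)$ with probability at least $3/4$.
- The other used positions contribute terms of magnitude $O(Lm^{0.1})$, with total at most $3\gamma m$. By Hoeffding's inequality, they contribute at most $4\gamma\eta m$ to $D(U)$ with probability $1-o(1)$.

The event $\{N(U)\ge\eta m/3,\ D(U)\le12\gamma\eta m\}$ therefore has probability more than $1/2$. By the hypothesis, it has probability at least $0.4$ under some $Q^m$. Put $\theta_t=mQ\{z_t\}$. Concentration and (11) give
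$$\sum_{t\le n}\theta_t\ge\frac{\eta m}4,\qquad c\sum_{t\le n}\theta_t\min\{1,L\theta_t\}\le13\gamma\eta m .$$

If $\gamma_0\le c/104$, the indices with $L\theta_t\ge1$ contribute at most $\eta m/8$ to the first sum. The remaining indices then contribute at least $\eta m/8$. By Cauchy–Schwarz,
$$\frac{cL(\eta m/8)^2}{n}\le13\gamma\eta m.$$
Since $L=\Omega(\ln n)$, this is the stated bound on $m$. ∎
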